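\documentclass{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.2cm]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Cs}{\mathcal{C}}
\newcommand{\Co}{\mathcal{C}^{\mathrm{o}}}
\newcommand{\oT}{\overline T_{\mathcal{C}}}
\DeclareMathOperator{\rank}{rank}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem*{lemA}{Lemma A1}
\theoremstyle{definition}
\newtheorem{con}[thm]{Condition}
\newtheorem{rmk}[thm]{Remark}
\newtheorem{example}[thm]{Example}

\begin{document}

\begin{frontmatter}

\title{A finite formula for the minimal controllability time of single-input
cascade systems controllable in a smooth strongly convex set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the minimal controllability time for a class of state-constrained
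systems with one unbounded input, in every dimension $n\ge3$.
The drift is linear, or smooth and in cascade form. The constraint is a smooth,
compact, strongly convex set in which the system is controllable.
We prove that the time-optimal trajectories of the associated lower-dimensional
system do not chatter: each is the projection of a bounded number of arcs of three
explicit vector fields. This gives the controllability time between any two interior
points exactly, as an infimum over finitely many real parameters.
For a linear system in an ellipsoid the arcs are matrix exponentials.
The proof lifts the dynamics to the boundary of the constraint set, where the
switching function becomes a Wronskian. Examples show that finiteness can fail
when the hypotheses on the drift are dropped.
\end{abstract}

\end{frontmatter}

\section{Introduction}

This paper concerns the time needed to steer the system $\dot y=F(y)+bu$ between two
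points of a compact convex set $\Cs\subset\R^n$ without leaving $\Cs$.
The control $u$ is scalar and may be arbitrarily large.

Loh\'eac, Tr\'elat and Zuazua \cite{LTZ} showed that a state constraint alone can make
this time positive. They left open its computation for linear systems in dimension
above two. Bezborodov, Di Persio and Muradore \cite{BDM}, whose work is our starting
point, removed the controlled directions by projection and obtained a differential
inclusion of lower dimension. When the controlled directions have co-dimension one,
the inclusion is scalar and they express the time by an integral. In higher
co-dimension they give bounds, together with an example in which the minimal times of
the system and of the inclusion differ.

We treat the largest co-dimension, $n-1$. Suppose that $\Cs$ is smooth and strongly
convex, that $F$ is linear or in cascade form, and that any two interior points of
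$\Cs$ can be joined within $\Cs$. We construct three vector fields
$X_{-1},X_0,X_1$ on $\partial\Cs$ and prove that the controllability time is the infimum
of $t_1+\dots+t_k$ over the regular solutions, with $t_j>0$, of
\[
P\,e^{t_kX_{\sigma_k}}\cdots e^{t_1X_{\sigma_1}}Y^0=Py^1,
\qquad \sigma_j\in\{-1,0,1\},\quad k\le N_0 .
\]
Here $P$ is the projection along $b$, the point $Y^0\in\partial\Cs$ lies above the initial
state, $y^1$ is the target, and $N_0$ does not depend on the endpoints.
Admitting all solutions, regular or not, gives the minimal time of the inclusion.
The expression is a finite-dimensional minimization, not a quadrature. In this sense
it answers the question of \cite{LTZ} for every single-input linear system and every
smooth, compact, strongly convex set in which that system is controllable.

The main point is the bound on $k$. For bounded controls and no state constraint, such
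bounds go back to Feldbaum's theorem on linear systems, see \cite{AS}, and were
extended to non-linear systems by Krener \cite{Kre} and Sussmann \cite{Sus79}.
Arguments of that type apply to our inclusion away from the boundary of $P\Cs$.
At the boundary, however, its right-hand side is only H\"older continuous, the
coefficients of the adjoint equation blow up, and optimal trajectories do go there.
State constraints can also create infinitely many arcs. This was found by
Robbins \cite{Rob} for constraints of third order, and it occurs in the time-optimal
control of integrator chains in a box \cite{Wang}. We know of no earlier bound on the
number of arcs in the present setting.

Our proof has two steps. First, controllability forces a tangency condition, under which
the inclusion lifts to a \emph{smooth and unconstrained} control system on
$\partial\Cs$. Second, the normal to $\partial\Cs$ solves the adjoint equation of the lift,
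and the switching function is the Wronskian of this normal and the Pontryagin covector.
One component of the normal has constant sign, and this limits the oscillation of the
Wronskian.

Several ingredients come from elsewhere. Passing to a double cover at a fold is
customary for implicit differential equations \cite{Dav}. We use a form of P\'olya's
factorization \cite{Pol}, and a theorem of Saldanha, Shapiro and Shapiro \cite{SSS} on
zeros of Wronskians. Regular solutions correspond to Sussmann's normal reachability
\cite{Sus76}. For conditions that exclude a gap between an ordinary problem and its
impulsive extension, see \cite{MRV,FM}. For a linear system in a three-dimensional
ellipsoid, our lift is the system on the sphere studied in \cite{BC}.

Section \ref{sec form} contains the model and the assumptions. The lift and the formulas
are established in Section \ref{sec main}. Section \ref{sec ex} presents applications and
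counterexamples, and Section \ref{sec concl} closes with open questions.
The oscillation lemma is proved in the Appendix.

\section{Problem formulation}\label{sec form}

Let $n=d+1$ with $d\ge2$. Write $y=(y_0,z)\in\R^n$, where $z=(y_1,\dots,y_d)$, and let
$e_0,\dots,e_d$ be the standard basis. The system is
\begin{equation}\label{model}
\dot y(t)=F(y(t))+b\,u(t),\qquad y(t)\in\Cs,\qquad b=e_0,
\end{equation}
with $u\in L^\infty([0,T],\R)$. For $y^0,y^1$ in the interior $\Co$ of $\Cs$, put
\[
T_\Cs(y^0,y^1)=\inf\{T>0:\ \eqref{model}\text{ has a solution with }y(0)=y^0,\ y(T)=y^1\}.
\]
An infimum or minimum over the empty set is $+\infty$. The system is
\emph{controllable in $\Cs$} if $T_\Cs$ is finite on $\Co\times\Co$.

Let $Py=z$ and $z^i=Py^i$. The lower-dimensional system of \cite{BDM} is
\begin{equation}\label{incl}
\dot z(t)\in\{PF(y):\ y\in\Cs,\ Py=z(t)\}.
\end{equation}
Let $\oT(z^0,z^1)$ be the infimum of the times $T\ge0$ in which a Lipschitz solution of
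\eqref{incl} goes from $z^0$ to $z^1$. Solutions of \eqref{model} project to solutions of
\eqref{incl}, so $\oT(z^0,z^1)\le T_\Cs(y^0,y^1)$.

We use three conditions. Throughout, $\partial_j=\partial/\partial y_j$.

\begin{con}[strong convexity]\label{con C}
The set $\Cs=\{E\le1\}$ is compact with non-empty interior, and
$E\in C^\infty(\R^n)$ has a positive definite Hessian at every point.
\end{con}

\begin{con}[cascade form]\label{con F}
The field $F$ is $C^\infty$. For $1\le i\le d$ the component $F_i$ depends only on
$y_{i-1},\dots,y_d$, and $\partial_{i-1}F_i\ne0$ on $\Cs$.
\end{con}

\begin{con}[tangency]\label{con T}
We have $\langle\nabla E,F\rangle=0$ on
$\Sigma=\{y\in\partial\Cs:\ \partial_0E(y)=0\}$.
\end{con}

Condition \ref{con T} says that the drift is tangent to $\partial\Cs$ wherever $b$ is.
It holds if $E$ is a first integral of $F$. It also follows from controllability in
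$\Cs$, by Lemma \ref{lem tang} below.

\begin{rmk}\label{rmk lin}
Let $F(y)=Ay+c$, and let the system be controllable in $\Cs$. Then
$b,Ab,\dots,A^db$ span $\R^n$. Otherwise the state, taken modulo their span, would obey
an autonomous equation without control. The points of an open set cannot all be
reached from one another along solutions of such an equation. Applying the
Gram--Schmidt process to $b,Ab,\dots,A^db$ gives an orthonormal basis in which
Condition \ref{con F} holds. So for linear systems controllable in $\Cs$, the only
assumption is Condition \ref{con C}.
\end{rmk}

\section{Reduction to finitely many arcs}\label{sec main}

Conditions \ref{con C} and \ref{con F} are assumed in this section.
We first make $\Cs$ symmetric in the controlled direction.

For each $z$, the function $E(\cdot,z)$ has a unique minimum point $\mu(z)$, which is
smooth in $z$. Put $D(z)=1-E(\mu(z),z)$. This function is smooth and concave, it has a
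positive maximum, and $P\Cs=\{D\ge0\}$. In particular $\nabla D\ne0$ on $\{D=0\}$. Define
\[
h=(y_0-\mu(z))\Big(\int_0^1(1-s)\,\partial_0^2E\big(\mu(z)+s(y_0-\mu(z)),z\big)\,ds\Big)^{1/2}.
\]
Taylor's formula gives $E=1-D(z)+h^2$. We have $\partial_0h>0$: this is clear where
$h=0$, and elsewhere it follows from $2h\,\partial_0h=\partial_0E$. Since $E$ is
coercive, $(h,z)$ are global smooth coordinates on $\R^n$.

Let $f(h,z)=(f_1,\dots,f_d)$ denote $PF$ in these coordinates. The solutions of
\eqref{model} are exactly the Lipschitz curves $(h,z)$ with
\begin{equation}\label{hz}
\dot z=f(h,z),\qquad h^2\le D(z).
\end{equation}
By Condition \ref{con F}, only $f_1$ depends on $h$, and $\partial_hf_1$ has a constant
non-zero sign on $\Cs$. Thus $h$ is a continuous function of $(z,\dot z)$, and the
solutions of \eqref{incl} are the solutions of \eqref{hz} with $h$ merely measurable.
Finally, $\Sigma=\{h=0,\ D=0\}$, and Condition \ref{con T} reads
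\begin{equation}\label{tang}
\langle\nabla D(z),f(0,z)\rangle=0\quad\text{whenever }D(z)=0 .
\end{equation}

\begin{lem}\label{lem tang}
If the system is controllable in $\Cs$, then Condition \ref{con T} holds.
\end{lem}
\textbf{Proof}.
Suppose that $D(z^*)=0$ and $\langle\nabla D(z^*),f(0,z^*)\rangle<0$. Since
$|h|\le\sqrt D$, there are a small ball $U$ centred at $z^*$ and a number $c>0$ such that
$\frac{d}{dt}D(z)\le-c$ for all solutions of \eqref{hz} in $U$. A solution starting at
$z^0\in U$ can therefore stay in $U$ for a time at most $D(z^0)/c$. Its speed is bounded,
so it cannot reach $\partial U$ if $z^0$ is close enough to $z^*$. This contradicts
controllability. For the opposite sign, reverse time.
\qed

\medskip
From now on Condition \ref{con T} is assumed as well. By \eqref{tang}, and because
$\nabla D\neq0$ on $\{D=0\}$, the function
\[
\kappa(z)=\frac{\langle\nabla D(z),f(0,z)\rangle}{2D(z)}
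\]
extends smoothly to $\R^d$. Put $\gamma(w,\rho,z)=\int_0^w\partial_hf_1(s\rho,z)\,ds$.
For $Y=(\rho,z)\in\R^n$ and $w\in[-1,1]$, define the \emph{lifted system}
$\dot Y=X_w(Y)$ by
\begin{equation}\label{lift}
\begin{cases}
\dot\rho=\kappa(z)\rho+\frac12\gamma(w,\rho,z)\,\partial_1D(z),\\[2pt]
\dot z=f(w\rho,z)=f(0,z)+\gamma(w,\rho,z)\,\rho\,e_1 .
\end{cases}
\end{equation}
The right-hand side is smooth. For every control, the function $G=\rho^2-D(z)$ satisfies
\begin{equation}\label{G}
\dot G=2\kappa\rho^2+\gamma\rho\,\partial_1D-2\kappa D-\gamma\rho\,\partial_1D=2\kappa G .
\end{equation}
Hence the compact $d$-dimensional manifold $M=\{G=0\}$, which is a copy of
$\partial\Cs$, is invariant. At each point of $M$ the function $w\mapsto\gamma$ is strictly
monotone, so the velocity set of \eqref{lift} is a segment. We also write $PY=z$.

\begin{lem}\label{lem lift}
$(i)$ If $(\rho,z)$ solves \eqref{lift} on $M$, then $z$ solves \eqref{incl}. If moreover
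$w$ is Lipschitz, then $(h,z)=(w\rho,z)$ solves \eqref{model}.

$(ii)$ If $z$ solves \eqref{incl} and $\rho=\sqrt{D(z)}$, then $(\rho,z)$ solves
\eqref{lift} with a measurable control $w$ that vanishes wherever $\rho=0$.
\end{lem}
\textbf{Proof}.
Item $(i)$ follows from \eqref{hz}. For $(ii)$, take $h$ as in \eqref{hz}. Put
$w=h/\rho$ where $\rho>0$, and $w=0$ elsewhere. Then $h=w\rho$, which gives the second
equation of \eqref{lift}. On the open set $\{\rho>0\}$, the first equation follows from
$2\rho\dot\rho=\langle\nabla D,\dot z\rangle$. In particular $\dot\rho$ is bounded there.
As $\rho$ is continuous and vanishes elsewhere, it is Lipschitz. Almost everywhere on
$\{\rho=0\}$, both sides of the first equation are zero.
\qed

\begin{lem}\label{lem open}
Let a solution of \eqref{model} join $y^0\in\Co$ to $y^1\in\Co$ in time $T>0$. Then every
pair of points close enough to $(y^0,y^1)$ can be joined in time $T$.
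\end{lem}
\textbf{Proof}.
Let $q$ solve $\dot q=-F'(y(t))^\top q$, with $q_0=0$ on some interval. Condition
\ref{con F} gives successively $q_1=0,\dots,q_d=0$ there. So the linearized system is
controllable on every interval, and the forward and backward endpoint maps are
submersions on $L^\infty$. Apply this on a short final interval and a short initial
interval on which the trajectory lies in $\Co$. Small changes of the control on these
intervals keep it in $\Co$.
\qed

\medskip
Fix $y^0\in\Co$ and let $Y^0=(\sqrt{D(z^0)},z^0)$. A \emph{word} of length $k\ge0$ is a pair
$(\sigma,t)\in\{-1,0,1\}^k\times(0,\infty)^k$. Its duration is $|t|=t_1+\dots+t_k$, and its
endpoint is
\[
\Phi_\sigma(t)=P\,e^{t_kX_{\sigma_k}}\cdots e^{t_1X_{\sigma_1}}Y^0,
\]
where $e^{sX}$ denotes the flow of $X$. The word is \emph{regular} if
$\rank\Phi_\sigma'(t)=d$. With $X_w'$ the Jacobian matrix in $\R^n$, set
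\[
\Lambda=\max_{Y\in M,\ |w|\le1}\|X_w'(Y)\|,\qquad N(T)=9d\,\Big(1+\frac{\Lambda T}{\pi}\Big).
\]

\begin{thm}\label{thm main}
Let Conditions \ref{con C}--\ref{con T} hold, and let $y^0,y^1\in\Co$.
\begin{itemize}
\item[$(i)$] If $T=\oT(z^0,z^1)$ is finite, then it is attained. The lift given by Lemma
\ref{lem lift}$(ii)$ of any time-optimal solution of \eqref{incl} consists of at most
$N(T)$ arcs of $X_{-1}$, $X_0$ and $X_1$, and $\rho=0$ on the arcs of $X_0$. In all cases,
\begin{equation}\label{formula1}
\oT(z^0,z^1)=\min\big\{|t|:\ \Phi_\sigma(t)=z^1,\ k\le N(|t|)\big\}.
\end{equation}
\item[$(ii)$] The controllability time of \eqref{model} is
\begin{align}
T_\Cs(y^0,y^1)&=\inf\big\{|t|:\ \Phi_\sigma(t)=z^1,\ \rank\Phi'_\sigma(t)=d,\ k\le N(|t|)+d\big\}
\label{formula2}\\
&=\lim_{\varepsilon\downarrow0}\ \sup_{|z-z^1|<\varepsilon}\oT(z^0,z).\label{formula3}
\end{align}
\item[$(iii)$] For each $y^0$, we have $T_\Cs(y^0,y^1)=\oT(z^0,z^1)$ for almost every
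$y^1\in\Co$.
\end{itemize}
\end{thm}
\textbf{Proof}.
We begin with $(i)$. By Lemma \ref{lem lift}, $T$ is the minimal time for \eqref{lift}
from $Y^0$ to the set $\{(\pm\sqrt{D(z^1)},z^1)\}$. The manifold $M$ is compact and the
velocity sets are convex, so $T$ is attained by Filippov's theorem
\cite[Chapter 10]{AS}. We may assume $T>0$.

Take any optimal solution of \eqref{incl}, and let $Y=(\rho,z)$ and $w$ be given by Lemma
\ref{lem lift}$(ii)$. Then $Y$ is time-optimal on $M$, and $\rho\ge0$. Consider the
adjoint equation in $\R^n$,
\begin{equation}\label{adj}
\dot x=K(t)x,\qquad K(t)=-X'_{w(t)}(Y(t))^\top .
\end{equation}
For $i\ge2$, the $i$-th component of $X_w$ is $F_i(y_{i-1},\dots,y_d)$. Hence $K_{ij}=0$
for $j>i+1$. For $1\le i<d$, the entry $K_{i,i+1}=-\partial_iF_{i+1}(z(t))$ is continuous
and never zero. Also $\|K\|\le\Lambda$.

We now exhibit two solutions of \eqref{adj}. By \eqref{G}, every solution $\widetilde Y$
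of \eqref{lift} with the same control satisfies
$G(\widetilde Y(s))=G(\widetilde Y(0))\exp\big(2\int_0^s\kappa(P\widetilde Y)\big)$.
Differentiate this with respect to $\widetilde Y(0)$ at $Y^0$, where $G=0$. It follows that
\begin{equation}\label{normal}
p(s)=\tfrac12\,e^{-2\int_0^s\kappa(z)}\,\nabla G(Y(s))
=e^{-2\int_0^s\kappa(z)}\big(\rho(s),\,-\tfrac12\nabla D(z(s))\big)
\end{equation}
solves \eqref{adj}. This solution is non-zero and normal to $M$, and $p_0\ge0$.

Pontryagin's maximum principle on $M$ \cite[Chapter 12]{AS} provides a non-zero covector on
$T_{Y(s)}M$ which is transported by the flow and satisfies the maximum condition. Extend
its initial value to $\R^n$, and let $q$ be the resulting solution of \eqref{adj}. Since the
flow preserves $M$, the restriction of $q(s)$ to $T_{Y(s)}M$ is the Pontryagin covector for
all $s$. In particular $p$ and $q$ are linearly independent. For almost every $s$, the
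value $w(s)$ maximizes over $v\in[-1,1]$ the expression
\[
\langle q,X_v(Y)\rangle=\langle q,X_0(Y)\rangle
+\gamma(v,\rho,z)\,\big(\rho\,q_1+\tfrac12\partial_1D\;q_0\big).
\]
By \eqref{normal}, the last bracket is a positive multiple of
\[
\varphi=p_0q_1-p_1q_0 .
\]
Since $\gamma$ is strictly monotone in $v$, on any interval where $\varphi\ne0$ either
$w=1$ almost everywhere or $w=-1$ almost everywhere. On any interval where $p_0=0$ we have
$\rho=0$, and so $w=0$.

Divide $[0,T]$ into $\lfloor\Lambda T/\pi\rfloor+1$ equal parts. Each is shorter than
$\pi/\Lambda$. By Lemma A1 in the Appendix, each splits into at most $9d$ intervals whose
interiors are of the two types just described. This proves the bound on the number of
arcs. Conversely, every word gives a solution of \eqref{incl}, so \eqref{formula1}
follows.

\smallskip
We turn to $(ii)$. Denote the right-hand sides of \eqref{formula2} and \eqref{formula3}
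by $T_1$ and $T_2$. Lemma \ref{lem open} gives $T_2\le T_\Cs$. We show that
$T_\Cs\le T_1\le T_2$.

Let $(\sigma,t^*)$ be a regular word with endpoint $z^1$, and let $(\rho^1,z^1)$ be the
final point of its trajectory on $M$. Write $y^i=(h^i,z^i)$ in the coordinates $(h,z)$.
Since $y^0,y^1\in\Co$, the numbers $w^0=h^0/\sqrt{D(z^0)}$ and $w^1=h^1/\rho^1$ are well
defined and lie in $(-1,1)$. Choose a small closed $d$-dimensional ball
$\mathcal B\subset(0,\infty)^k$, centred at $t^*$, which $\Phi_\sigma$ maps
diffeomorphically onto a neighbourhood of $z^1$.

For $t\in\mathcal B$ and small $\delta>0$, change the step control of $(\sigma,t)$ on
intervals of length $\delta$ at the start of each arc and at the end of the last one.
Interpolate linearly there, so that the new control $w$ is Lipschitz, $w(0)=w^0$ and
$w(|t|)=w^1$. Let $\Phi^\delta(t)$ be the projection of the new final point. The map
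$\Phi^\delta$ is continuous, and by Gr\"onwall's inequality it converges to $\Phi_\sigma$
uniformly on $\mathcal B$ as $\delta\downarrow0$. By invariance of the Brouwer degree, for
small $\delta$ there is $t\in\mathcal B$ with $\Phi^\delta(t)=z^1$. The final value of
$\rho$ is then $\pm\rho^1$, and it is $\rho^1$ if $\mathcal B$ and $\delta$ are small. By
Lemma \ref{lem lift}$(i)$, the curve $(w\rho,z)$ solves \eqref{model} and joins $y^0$ to
$y^1$ in time $|t|$. Shrinking $\mathcal B$ gives $T_\Cs\le|t^*|$. Hence $T_\Cs\le T_1$.

To prove $T_1\le T_2$, assume $T_2<\infty$ and put $Y^1=(\sqrt{D(z^1)},z^1)$. Near $Y^1$ we
may use $z$ as a coordinate on $M$, and then $X_{\pm1}$ become
$f_\pm(z)=f(\pm\sqrt{D(z)},z)$. The difference $f_+-f_-$ is a non-vanishing multiple of
$e_1$. Let $V$ be a field whose $j$-th component does not vanish, where $j<d$, and whose
later components are identically zero. By Condition \ref{con F}, the bracket $[f_+,V]$ has
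the same property with $j+1$ in place of $j$. So $X_1$ and $X_{-1}$ are bracket generating
at $Y^1$.

By Krener's theorem \cite{Kre}, in the form proved in \cite[Chapter 8]{AS}, there are signs
$\nu_1,\dots,\nu_d$ and arbitrarily small $\tau^*\in(0,\infty)^d$ such that
\[
Z(\tau)=e^{-\tau_1X_{\nu_1}}\cdots e^{-\tau_dX_{\nu_d}}Y^1
\]
has rank $d$ at $\tau^*$. Differentiating the identity
$e^{\tau_dX_{\nu_d}}\cdots e^{\tau_1X_{\nu_1}}Z(\tau)=Y^1$ shows that
$\tau\mapsto e^{\tau_dX_{\nu_d}}\cdots e^{\tau_1X_{\nu_1}}Z(\tau^*)$ also has rank $d$ at
$\tau^*$. The point $Z(\tau^*)$ is close to $Y^1$, so it equals $(\sqrt{D(z')},z')$ with
$z'$ close to $z^1$. By $(i)$, it is reached from $Y^0$ by a word of duration
$T'=\oT(z^0,z')$ and length at most $N(T')$. Appending $(\nu,\tau^*)$ gives a regular word
with endpoint $z^1$, duration $T'+|\tau^*|$ and length at most $N(T')+d$. Letting
$\tau^*\to0$ gives $T_1\le T_2$.

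\smallskip
It remains to prove $(iii)$. By Sard's theorem, the critical values of the countably many
smooth maps $\Phi_\sigma$ form a null set in $\R^d$. If $z^1$ is outside this set and
$\oT(z^0,z^1)<\infty$, then a minimizing word in \eqref{formula1} is regular, so
$T_\Cs\le\oT$. The reverse inequality always holds.
\qed

\begin{cor}\label{cor contr}
Let Conditions \ref{con C} and \ref{con F} hold, and let the system be controllable in
$\Cs$. Then Theorem \ref{thm main} applies, and $T_0=\sup\oT$ is finite. The bounds on $k$
in \eqref{formula1} and \eqref{formula2} may be replaced by
\[
k\le N_0:=N(T_0)+d .
\]
If in addition $E$ and $F$ are real analytic, then $T_\Cs$ is subanalytic, and on a dense
open subset of $\Co\times\Co$ it is analytic and equal to $\oT$.
\end{cor}
\textbf{Proof}.
Condition \ref{con T} holds by Lemma \ref{lem tang}. By Lemma \ref{lem open}, $\oT$ is
bounded when both endpoints range over a compact subset of $\{D>0\}$.

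Take a point of $M$ with $\rho=0$ and follow $X_0$ for time $1/2$. Then $\rho$ stays zero.
If $\partial_1D$ vanished along this whole arc, the solution \eqref{normal} would have
$p_0=p_1=0$, and \eqref{adj} would give $p_2=\dots=p_d=0$. This is impossible. So the arc
contains a point where $\partial_1D\ne0$, and there $X_1$ leaves $\{\rho=0\}$.

By continuous dependence and compactness, every point of $M$ can thus be steered in time at
most one into a fixed compact subset of $M\cap\{\rho\ne0\}$. The same holds backward in
time. Hence $T_0<\infty$. The words built in the proof of Theorem \ref{thm main} have
length at most $N_0$, and their duration may be taken below $T_0+1$.

For analytic data, the fields $X_\sigma$ and their flows are analytic. The two formulas
then involve only analytic maps restricted to compact sets, square roots, and finitely many
quantifiers. So $T_\Cs$ and $\oT$ are globally subanalytic \cite{vdDM}. By analytic cell
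decomposition, they are analytic outside a subanalytic set of dimension less than $2n$. The
set where they differ is subanalytic and, by Theorem \ref{thm main}$(iii)$, null. So it
too has dimension less than $2n$.
\qed

\medskip
Now consider a linear system constrained to an arbitrary ellipsoid. After an affine change
of variables, $\Cs$ is the unit ball, $b=e_0$, and
\begin{equation}\label{linear}
PF(y)=Sz+a\,y_0+c,\qquad S\in\R^{d\times d},\quad a,c\in\R^d .
\end{equation}

\begin{cor}\label{cor ball}
A system of the form \eqref{linear} is controllable in the unit ball if and only if $c=0$,
$S^\top=-S$, and $a,Sa,\dots,S^{d-1}a$ span $\R^d$. In that case Theorem \ref{thm main} and
Corollary \ref{cor contr} hold with $\Lambda=\|A_1\|$ and
\[
\Phi_\sigma(t)=P\,e^{t_kA_{\sigma_k}}\cdots e^{t_1A_{\sigma_1}}
\begin{pmatrix}\sqrt{1-|z^0|^2}\\ z^0\end{pmatrix},
\qquad
A_w=\begin{pmatrix}0&-w\,a^\top\\ w\,a&S\end{pmatrix}.
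\]
\end{cor}
\textbf{Proof}.
Here $h=y_0$ and $D=1-|z|^2$. The spanning condition is the Kalman condition for the full
system. By Remark \ref{rmk lin} it is necessary, and it gives Condition \ref{con F} after an
orthogonal change of $z$. Equation \eqref{tang} says that $\langle z,Sz+c\rangle=0$ for
$|z|=1$. Comparing $z$ with $-z$, we see that this is equivalent to $c=0$ and $S^\top=-S$.
So the conditions are necessary.

Suppose that they hold. Then $\kappa=0$ and $X_w(Y)=A_wY$. The matrix $A_{-1}$ is
orthogonally conjugate to $A_1$, and $A_w$ is a convex combination of the two. Hence
$\Lambda=\|A_1\|$. Brackets of $A_1-A_0$ with $A_0$ give the matrices
$(S^ja)e_0^\top-e_0(S^ja)^\top$, which generate $\mathfrak{so}(n)$. A bracket generating
right-invariant system on a compact connected Lie group is controllable in uniformly
bounded time \cite{JS}. Thus $\oT$ is bounded, and so is $T_\Cs$ by \eqref{formula3}.
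\qed

\medskip
Every single-input linear system satisfying the Kalman condition has such ellipsoids.
Indeed, a feedback can make its eigenvalues simple and purely imaginary, and the closed-loop
matrix is then skew-symmetric for some scalar product.

\begin{rmk}\label{rmk control}
Along an optimal word, the state of the original system is $(h,z)=(w\rho,z)$, which lies on
$\partial\Cs$. It moves in the upper part of $\partial\Cs$ when $w=1$, in the lower part
when $w=-1$, and along $\Sigma$ when $w=0$. It jumps along chords parallel to $b$ at the two
ends and, possibly, at the junctions of the arcs. So the ideal control is a piecewise smooth
function plus at most $k+1$ impulses. For a regular word, the proof of \eqref{formula2}
constructs nearby $L^\infty$ controls that hit the target exactly.

The endpoints of words of length less than $d$ form a null set. Hence, for
$\Lambda T\le1$, the linear dependence of $N(T)$ on $d$ has the right order.
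\end{rmk}

\section{Examples}\label{sec ex}

The first example is a non-linear mechanical system of arbitrary size.

\begin{example}\label{ex chain}
Take a chain of $\ell\ge2$ unit masses joined by springs, with the last spring attached to
a wall. The springs have a smooth potential $V$, with $V''>0$ and $V(0)=V'(0)=0$. A force
$u$ acts on the first mass. With velocities $v_j$ and compressions $r_j$, and with
$r_0=v_{\ell+1}=0$, the equations are
\[
\dot v_j=V'(r_{j-1})-V'(r_j)+\delta_{j1}u,\qquad \dot r_j=v_j-v_{j+1},\qquad 1\le j\le\ell .
\]
The constraint is the energy bound $E=\sum_j\big(\frac12v_j^2+V(r_j)\big)\le1$. Ordering the
variables as $v_1,r_1,v_2,\dots,r_\ell$, we see that Conditions \ref{con C} and \ref{con F}
hold. Condition \ref{con T} holds because $\dot E=v_1u$.

The same identity shows that $u=0$ for a motion on $\partial\Cs$ with $v_1\ne0$. By Theorem
\ref{thm main} and Remark \ref{rmk control}, an ideal optimal strategy starts with a kick
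that brings the energy to its bound, and ends with another kick. In between, it uses at
most $N(T)$ phases. In each phase the chain moves freely or the first mass is held still.
The only intermediate impulses are elastic reversals $v_1\mapsto-v_1$.
\hfill$\Diamond$
\end{example}

In the next example the minimization can be carried out by hand. It shows that arcs on
$\Sigma$ are needed even for interior endpoints.

\begin{example}\label{ex three}
Let $\Cs$ be the unit ball of $\R^3$ and
\begin{equation}\label{three}
\dot y_0=u,\qquad \dot y_1=y_0-y_2,\qquad \dot y_2=y_1 .
\end{equation}
Put $x=y_2$. Up to feedback, this is the triple integrator in the ellipsoid
$x^2+\dot x^2+(x+\ddot x)^2\le1$. Take $y^0=(0,0,-c)$ and $y^1=(0,0,c)$ with $0<c<1$, and
let $r=\sqrt{1-c^2}$. We claim that
\begin{equation}\label{closed}
T_\Cs(y^0,y^1)=2\sqrt2\,\arcsin\sqrt{\frac{\min(c,r)}{c+r}}+2\arcsin\big((c-r)_+\big).
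\end{equation}

The lift is $X_w=(-wy_1,\ w\rho-y_2,\ y_1)$, so $|\dot\rho|\le|\dot x|$. Let $s$ be the
variation of $x$ since the start. While $s\le c$, we have $|x|\ge c-s$ and
$\rho\ge(r-s)_+$. Therefore
\begin{equation}\label{speed}
|\dot x|\le \sqrt{1-(c-s)^2-(r-s)_+^2}=:m(s).
\end{equation}
The same estimate holds backward from the end, and the total variation of $x$ is at least
$2c$. Hence $\oT\ge2\int_0^cds/m(s)$. Since $m(s)^2=2s(c+r-s)$ for $s\le\min(c,r)$, this
lower bound equals the right-hand side of \eqref{closed}.

The bound is attained by $\sigma=(1,-1)$ if $c\le r$, and by $\sigma=(1,0,-1)$ if $c>r$.
In the second case, equality in \eqref{speed} forces the middle arc. At the first junction
$y_1>0$, so the two fields meeting there are linearly independent. Thus the word is regular,
and \eqref{closed} follows from \eqref{formula2}.
\hfill$\Diamond$
\end{example}

The last two examples show that neither condition on the drift can be removed from Theorem
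\ref{thm main}$(i)$.

\begin{example}\label{ex notang}
In Example \ref{ex three}, take $c>r$ and a small $\delta\in(0,c-r)$. Let
$g\in C_c^\infty(-\delta,\delta)$ be small in $C^1$ and change sign infinitely often. Replace
the second equation of \eqref{three} by
\[
\dot y_1=y_0-y_2-g(y_2)-g(y_2)g'(y_2).
\]
Conditions \ref{con C} and \ref{con F} still hold, but Condition \ref{con T} fails.

Consider a solution of \eqref{incl} crossing the strip $|x|\le\delta$ with $\dot x>0$. Along
it, $D=1-x^2-\dot x^2$ satisfies $\frac{d}{dx}(D-g^2)=2(g-h)$. Suppose that $D<g^2$ on a
maximal open interval. Then $D-g^2$ vanishes at both of its ends. On the interval
$|h|<|g|$, so $D-g^2$ is strictly monotone, which is a contradiction. Hence $D\ge g^2$. The
unique fastest such crossing has $D=g^2$ and $h=g(x)$, and it lasts less than $3\delta$.

A crossing during which $\dot x$ vanishes lasts at least $\sqrt{2\delta/3}>3\delta$, because
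$|\ddot x|\le3$. Before the first entry to the strip and after the last exit,
\eqref{speed} is unchanged. So the optimal solution agrees with that of Example
\ref{ex three} outside the strip, and has $h=g(x)$ inside. It passes between the upper and
lower parts of $\partial\Cs$ infinitely often.
\hfill$\Diamond$
\end{example}

\begin{example}\label{ex fuller}
Let $\Cs$ be the unit ball of $\R^4$. Let $\chi(z)$ be smooth, equal to one near the origin,
and compactly supported in $\{|z|<1\}$. Put
\[
F(y)=\chi(z)\,\Big(0,\ \frac{y_0}{\sqrt{1-|z|^2}},\ y_1,\ 1-y_2^2\Big).
\]
Conditions \ref{con C} and \ref{con T} hold, but Condition \ref{con F} fails. Near the
origin, \eqref{incl} reads $|\dot y_1|\le1$, $\dot y_2=y_1$, $\dot y_3=1-y_2^2$.

Fuller's problem is to minimize $\int_0^\infty y_2^2\,dt$ under the first two relations. For
the initial state $(y_1,y_2)=(\varepsilon,0)$, its unique solution reaches the origin in a
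time $T=O(\varepsilon)$, after infinitely many switchings \cite{ZB}. Let $J$ be its cost. For
small $\varepsilon$, any solution of \eqref{incl} from $(\varepsilon,0,0)$ to
$(0,0,T-J)$ with duration $T'\le T$ stays where $\chi=1$. It satisfies
$T-J=T'-\int y_2^2\,dt\le T'-J$. Hence Fuller's trajectory is the only time-optimal one.
\hfill$\Diamond$
\end{example}

\section{Conclusions and further comments}\label{sec concl}

We considered single-input cascade systems that are controllable in a smooth, compact,
strongly convex set. For these systems the minimal controllability time is the value of a
finite-dimensional problem (Theorem \ref{thm main} and Corollary \ref{cor contr}). The
relation between the two times of \cite{BDM} is also determined for this class: $\oT$ is
computed from all words, and $T_\Cs$ from the regular ones. Two questions remain.

\begin{itemize}
\item Condition \ref{con T} is necessary for $T_\Cs$ to be finite everywhere, but it is not
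stable under perturbation. Example \ref{ex notang} shows that it cannot be dropped for
smooth data. The optimal trajectory in that example has no intermediate jumps, and we do
not know whether the number of \emph{impulses} stays finite without the condition.

\item With several inputs, the switching function is vector-valued and Lemma A1 does not
apply. Bounding the number of impulses in the intermediate co-dimensions would require a
vector version of that lemma.
\end{itemize}

\section*{Appendix}

We prove the oscillation lemma used for Theorem \ref{thm main}. A scalar linear differential
equation of order $d$ is \emph{disconjugate} on an interval if every non-zero solution has at
most $d-1$ zeros there, counted with multiplicity. We use the case $k=2$ of the Grassmann
convexity conjecture, proved in \cite{SSS}:
\begin{quote}
\emph{For a disconjugate equation of order $d\ge2$ with smooth coefficients, the Wronskian of
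any two linearly independent solutions has at most $2(d-2)$ zeros on the interval.}
\end{quote}
In the lemma, the entry $K_{01}$ may change sign arbitrarily often. This matters, because in
\eqref{adj} it changes sign whenever the control does.

\begin{lemA}
Let $K(t)=(K_{ij}(t))_{0\le i,j\le d}$ be measurable on a compact interval $I$, with
$\|K\|\le\Lambda$ and $\Lambda|I|<\pi$. Suppose that $K_{ij}=0$ for $j>i+1$, and that
$K_{i,i+1}$ is continuous and nowhere zero for $1\le i<d$. Let $p,q$ be linearly independent
solutions of $\dot x=Kx$ with $p_0\ge0$ on $I$, and put $\varphi=p_0q_1-p_1q_0$.

Then $I$ can be divided into at most $9d$ intervals such that, in the interior of each,
either $\varphi$ has no zero or $p_0$ vanishes identically.
\end{lemA}
\textbf{Proof}.
\emph{Step 1: a triangular change of variables.}
Let $U(t)$ be the fundamental matrix that equals the identity at the midpoint of $I$. For
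$x\ne0$, the direction of $U(t)x$ turns with angular speed at most $\Lambda$. So it makes an
angle less than $\pi/2$ with $x$, and $\langle U(t)x,x\rangle>0$. The leading principal minors
of $U(t)$ are therefore non-zero, and by continuity they are positive.

Hence $U=LR$, where $L$ is lower triangular with positive diagonal, $R$ is upper triangular
with unit diagonal, and both are Lipschitz in $t$. Almost everywhere,
\[
\dot RR^{-1}=L^{-1}KL-L^{-1}\dot L .
\]
The left-hand side is strictly upper triangular. The right-hand side vanishes above the first
superdiagonal, and its entries on that superdiagonal are
$c_i=K_{i,i+1}L_{i+1,i+1}/L_{ii}$. Consequently $\xi=L^{-1}p$ and $\eta=L^{-1}q$ are
independent solutions of
\begin{equation}\label{chain}
\dot x_i=c_i\,x_{i+1}\quad(0\le i<d),\qquad \dot x_d=0 .
\end{equation}
Here $c_0$ is bounded and measurable, while $c_1,\dots,c_{d-1}$ are continuous and nowhere
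zero. Moreover,
\[
p_0=L_{00}\,\xi_0,\qquad \varphi=L_{00}L_{11}\,(\xi_0\eta_1-\xi_1\eta_0).
\]

Call $(x_1,\dots,x_d)$ the \emph{tail} of a solution of \eqref{chain}. It is $C^1$ and solves
a closed linear system that does not involve $c_0$. If the tail is not zero, its last non-zero
component is constant. Repeated use of Rolle's theorem then gives
\begin{equation}\label{rolle}
x_1\text{ has at most }d-1\text{ zeros in }I .
\end{equation}

\emph{Step 2: dependent tails.}
Suppose that a non-trivial linear combination $x$ of $\xi$ and $\eta$ has zero tail. Then
$x_0$ is a non-zero constant. Complete $x$ to a basis $x,\widetilde x$ of the span of $\xi$ and
$\eta$. Solutions with zero tail form a one-dimensional space, so the tail of $\widetilde x$
is not zero. The function $\xi_0\eta_1-\xi_1\eta_0$ is a non-zero constant multiple of
$x_0\widetilde x_1$. By \eqref{rolle}, $\varphi$ has at most $d-1$ zeros, and the lemma holds.
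From now on the tails of $\xi$ and $\eta$ are independent.

\emph{Step 3: the Wronskian of the tails.}
We claim that $W=\xi_1\eta_2-\xi_2\eta_1$ changes sign at most $2(d-2)$ times. Suppose first
that $c_1,\dots,c_{d-1}$ are smooth. Then $\xi_1$ and $\eta_1$ are independent solutions of
\[
\frac{d}{dt}\,\frac1{c_{d-1}}\,\frac{d}{dt}\cdots\frac1{c_1}\,\frac{d}{dt}\,x_1=0 .
\]
This equation has order $d$, and it is disconjugate by Rolle's theorem. The Wronskian of
$\xi_1$ and $\eta_1$ is $c_1W$, so the claim follows from the result of \cite{SSS}.

In general, approximate $c_1,\dots,c_{d-1}$ uniformly by smooth functions without zeros, and
keep the initial values of the tails. The corresponding functions $W$ converge uniformly. If
the limit had strictly alternating signs at $2(d-2)+2$ points, so would the approximations.
This proves the claim.

\emph{Step 4: monotonicity.}
Cut $I$ at the zeros of $\xi_1$ and at no more than $2(d-2)$ further points, so that $W\ge0$
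or $W\le0$ on each piece. By \eqref{rolle}, there are at most $3d-4$ pieces. In the interior
of a piece, put
\[
\theta=\frac{\eta_1}{\xi_1},\qquad
\psi=\theta\,\xi_0-\eta_0=\frac{\varphi}{L_{00}L_{11}\,\xi_1}.
\]
The derivative $\dot\theta=c_1W/\xi_1^2$ is continuous and does not change sign. It is
non-zero on a dense set. Indeed, if $\theta$ were equal to a constant $\theta_0$ on an
interval, then $\eta-\theta_0\xi$ would contradict \eqref{rolle}.

When we differentiate $\psi$, the coefficient $c_0$ cancels:
\[
\dot\psi=\dot\theta\,\xi_0+c_0\,(\theta\xi_1-\eta_1)=\dot\theta\,\xi_0 .
\]
Since $\xi_0\ge0$, the function $\psi$ is monotone. Its zero set, which is the zero set of
$\varphi$ in the interior of the piece, is therefore empty, a point, or an interval. In the
last case the continuous function $\dot\theta\,\xi_0$ vanishes on that interval. Then
$\xi_0=0$ there, and so $p_0=0$. Each piece thus splits into at most three intervals of the
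required types, and $3(3d-4)\le9d$.
\qed

\end{document}
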